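# THE DIMENSION OF COOPERATIVE ADAPTATION LOOPS WITH FIXED COORDINATES IN SET OBSERVERS: APPLICATION TO FAULT DETECTION

Claude

*Autonomous unpublished manuscript*

**Abstract** − An adaptive set observer can guarantee its parameter bounds by making its adaptation loop cooperative. This paper determines the cost of doing so for loops that propagate $N$ bounds along directions fixed in advance and certify them from the current regression equation. For $q\ge3$ parameters, regressors of rank $p\le q/2$ and a normalized excitation level $\alpha\le1/(9\sqrt q)$, the least $N$ that ensures noise-free convergence is $(1/\alpha)^{\Theta(q)}$. The lower bound allows nonlinear laws and arbitrary time-varying gains, and it uses only nonnegative regressors. With a scalar output, $N\ge2^{q/2}/(4q^{3/2})$ is necessary even when the mean Gram matrix is the identity. A consequence for parametric fault indicators is derived.

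## 1. Introduction

Interval observers produce bounds that remain valid because the error dynamics is cooperative [2], [3]. Efimov, Raïssi and Zolghadri [1] applied this principle to joint state and parameter estimation for the plants

$$\dot{\mathbf x}=\mathbf A(\rho(t))\mathbf x+\mathbf B(\rho(t))\mathbf u+\phi(\mathbf y)+\mathbf G\theta,\qquad \mathbf y=\mathbf C\mathbf x,\qquad \mathbf y_v=\mathbf y+\mathbf v. \tag{1}$$

Here $\rho$ is an unmeasured scheduling signal, $\mathbf v$ is a noise, $\mathbf G\ge0$ is a known function of the output or of time, and $\theta\in R^q$ is unknown. The dimension of their observer is linear in $q$, whereas set inversion [4] may need exponentially many boxes.

They also identified the main obstacle: cooperative state filters do not make the adaptation loop cooperative. For $\mathbf C\ge0$ their loop is competitive, and it is analyzed for small gains under conditions on limits that are known only after the run. In their other case, cooperativity of the loop is a hypothesis.

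In state estimation, a lack of cooperativity is usually repaired by choosing the gain, by changing coordinates [5], [6], or by embedding the error system into a larger positive one [7]. We ask what dimension is needed to repair the adaptation loop by any gains, any constant coordinates and any constant linear embedding.

Let $N^*$ be the least dimension that gives convergent bounds for all regressors of rank $p$ and excitation level $\alpha$, in the class of loops defined in Section 2. We prove that

$$\frac1{4(q-p+1)}\Big(\frac{c_0}{\alpha}\Big)^{(q-p-1)/5}<N^*\le C^q\Big(\frac1\alpha\Big)^{(q-p-1)/2}\ln\frac2\alpha \tag{2}$$

for $1\le p\le q-2$ and $\alpha\le1/(9\sqrt{q-p+1})$, with absolute constants $c_0,C$. For a scalar output the level never exceeds $1/\sqrt q$, and already at one ninth of this value $N^*=q^{\Theta(q)}$. Thus extending the cooperative design of [1] to general regressors by these means brings back the exponential complexity that it was meant to avoid.

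The closest earlier results are of three kinds. Propagation of coordinate intervals is known to be incomplete for linear constraints [8], but this leaves open whether other directions would work. Polytopic Lyapunov functions of a prescribed switched system may need arbitrarily many facets [9], but here the designer also chooses the dynamics. Parameter polytopes with fixed normals converge, under stochastic assumptions on the disturbance, when each update uses a whole excitation window [10], which amounts to $p=q$. We know of no earlier bound on the growth of the dimension with $q$ and $1/\alpha$ that covers all directions and all gains.

Section 2 defines the class of loops, and Section 3 collects the tools. Two lower bounds are proven in Section 4. A convergent cooperative observer is constructed in Section 5, and Section 6 turns to fault detection.

## 2. Problem statement

Inequalities between vectors are elementwise, $|\cdot|$ is the Euclidean norm, and $\succeq$ is the semidefinite order. For constant matrices $\mathbf A_o,\mathbf B_o,\mathbf L$, the filters of [1] are

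$$\dot\zeta=\mathbf A_o\zeta+\mathbf B_o\mathbf u+\phi(\mathbf y_v)+\mathbf L(\mathbf y_v-\mathbf C\zeta),\qquad \dot\Omega=(\mathbf A_o-\mathbf{LC})\Omega-\mathbf G. \tag{3}$$

With $r=\mathbf y_v-\mathbf C\zeta$, $\Phi=-\mathbf C\Omega$ and $d=\mathbf C(\mathbf x-\zeta+\Omega\theta)+\mathbf v$, they reduce (1) to the regression

$$r(t)=\Phi(t)\theta+d(t),\qquad \Phi(t)\in R^{p\times q}. \tag{4}$$

We work with (4) and measurable signals. A bound $|d(t)|\le\nu$ and a compact convex set $\Theta\ni\theta$ are given. The parameters compatible with the current equation form the set

$$\mathcal M(t)=\{\vartheta\in\Theta:\ |r(t)-\Phi(t)\vartheta|\le\nu\}.$$

Fix a matrix $S\in R^{N\times q}$ with rows $s_i^T$. An *adaptation loop* of dimension $N$ and its set estimate are

$$\dot z=F(t,z),\qquad \hat\Theta(t)=\{\vartheta\in\Theta:\ S\vartheta\le z(t)\}, \tag{5}$$

where $z(0)\ge S\vartheta$ for all $\vartheta\in\Theta$. The matrix $S$ is chosen before the regressor is known. The function $F$ may be built from the data in any way.

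**Assumption 1.** *The function $F$ is measurable in $t$ and locally Lipschitz in $z$, with locally integrable constants, and the solution of (5) exists for $t\ge0$. The loop is cooperative: $F_i(t,z)\le F_i(t,z')$ whenever $z\le z'$ and $z_i=z_i'$.* □

**Assumption 2.** *$F(t,S\vartheta)\ge0$ for all $t\ge0$ and $\vartheta\in\mathcal M(t)$.* □

Assumption 2 is the usual sign condition on the input of the error system, imposed for each parameter value that the current equation allows.

**Remark 1.** Consider a linear loop with locally bounded coefficients,

$$\dot z=M(t)z+J(t)r+\nu\,\bar J(t),\qquad M(t)S+J(t)\Phi(t)=0,$$

where $M$ is cooperative (Metzler) and $\bar J_i$ is the norm of the $i$-th row of $J$. It satisfies both assumptions.

For instance, take the law $\dot{\hat\theta}=\Gamma(t)\Phi^T(r-\Phi\hat\theta)$ with any such gain, including the least-squares gain, and any constant invertible $T$. Write $-T\Gamma\Phi^T\Phi T^{-1}=M_1-M_2$ with $M_1$ cooperative and $M_2\ge0$. The resulting interval observer has

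$$S=\begin{bmatrix}T\\-T\end{bmatrix},\qquad M=\begin{bmatrix}M_1&M_2\\M_2&M_1\end{bmatrix},\qquad J=S\Gamma\Phi^T.$$

The choice $T=I$, $M_2=0$, $\nu=0$ gives the cooperative loop of [1, Theorem 2] when its two copies of (3) coincide. □

Let $\Pi(t)$ be the orthogonal projector onto $\ker\Phi(t)$. The regressor has *excitation level* $\alpha>0$ if, for some $\ell>0$,

$$\frac1\ell\int_t^{t+\ell}(I-\Pi(t'))\,dt'\succeq\alpha^2I\qquad\text{for all }t\ge0. \tag{6}$$

This is persistency of excitation (PE) of the normalized regressor. Every bounded PE regressor has a positive level, and taking traces gives $\alpha^2\le p/q$.

Put $\Theta=[-1,1]^q$ and $\nu=0$. Call $S$ *sufficient* if, for every $\theta\in\Theta$ and every regressor of constant rank $p$ and level $\alpha$, some loop (5) satisfying Assumptions 1, 2 gives $\operatorname{diam}\hat\Theta(t)\to0$. The problem is to estimate the least number $N^*(q,p,\alpha)$ of rows of a sufficient matrix.

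## 3. Preliminaries

*A. Monotone systems*

Under Assumption 1 the standard comparison principle [3] holds for any constant vector $c$:

$$z(0)\ge c\ \text{ and }\ F(t,c)\ge0\ \text{ for all } t\quad\Longrightarrow\quad z(t)\ge c\ \text{ for all } t. \tag{7}$$

Indeed, let $g=(c-z)_+$ and let $L(t)$ be a local Lipschitz constant. Where $g_i>0$,

$$\dot g_i\le-F_i(t,z+g)+L|g|\le-F_i(t,c)+L|g|\le L|g|,$$

so $g\equiv0$ by Gronwall's lemma. With Assumption 2 and $c=S\theta$, this gives $\theta\in\hat\Theta(t)$.

Call $\eta\in R^N$ *blocking within* a set $X$ if, for every $t\ge0$ and every $i$, there is $\xi\in X$ with

$$\Phi(t)\xi=0,\qquad S\xi\le\eta,\qquad s_i^T\xi=\eta_i. \tag{8}$$

In words, the kernel of the regressor always meets each of the $N$ faces of $\{S\xi\le\eta\}$ given by the rows of $S$. This property is preserved when $\eta$ and $X$ are scaled by the same positive factor.

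**Lemma 1.** *Let Assumptions 1, 2 hold and $d\equiv0$. If $\eta$ is blocking within $X$ and $\theta+X\subset\Theta$, then $z(t)\ge S\theta+\eta$ for all $t\ge0$.*

**Proof.** Fix $t,i$ and take $\xi$ from (8). Then $\theta+\xi\in\mathcal M(t)$. Also $S(\theta+\xi)\le S\theta+\eta$, with equality in the $i$-th entry. Hence

$$F_i(t,S\theta+\eta)\ge F_i(t,S(\theta+\xi))\ge0,\qquad z_i(0)\ge s_i^T\theta+\eta_i.$$

Apply (7) with $c=S\theta+\eta$. ∎

*B. Convex bodies*

For a compact convex set $D$, let $h_D(s)=\max_{\xi\in D}s^T\xi$, and let $|D|_l$ be its $l$-dimensional volume. It is *symmetric* if $D=-D$. The unit ball of $R^l$ is $B^l$, with volume $\kappa_l$ (and $\kappa_0=1$). The coordinate vectors are $e_j$, and a superscript $\circ$ denotes the polar set. We use three classical facts.

- (F1) Among parallel hyperplane sections of a symmetric convex body, the central one has the largest volume (Brunn, see [11]).
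- (F2) A symmetric convex body $D\subset R^l$ satisfies $|D|_l|D^\circ|_l\le\kappa_l^2$ (Blaschke–Santaló, see [11]). Note that $\kappa_l^2\le(2\pi\mathrm e/l)^l\le(18/l)^l$.
- (F3) A convex body in $R^l$ contains a translate of a symmetric convex body with at least $2^{-l}$ of its volume [12].

For a closed convex cone $\mathcal C\subset R^n$, let $\sigma(\mathcal C)$ be the fraction of the unit ball that it occupies. This is also its standard Gaussian measure. Then

$$\sigma(\mathcal C)\,\sigma(\mathcal C^\circ)\le2^{-n}. \tag{9}$$

To see this, let $f,g$ be the restrictions of $\exp(-|\xi|^2/2)$ to $\mathcal C,\mathcal C^\circ$, extended by zero, and let $h(\xi)=\exp(-|\xi|^2)$. Since $\xi^T\xi'\le0$ on $\mathcal C\times\mathcal C^\circ$, we have $h((\xi+\xi')/2)^2\ge f(\xi)g(\xi')$. The Prékopa–Leindler inequality [11] then gives $\int f\int g\le(\int h)^2=\pi^n$, which is (9). A sharp version is in [13].

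The next lemma adapts the variational proof of Minkowski's existence theorem for polytopes [11].

**Lemma 2.** *Let $X\subset RB^n$ be a symmetric convex body, $n\ge2$, and let $s_1,\dots,s_N$ be unit vectors. There is a symmetric convex body $K\subset X$ whose faces $K_i=\{\xi\in K:s_i^T\xi=h_K(s_i)\}$ satisfy*

$$|K|_n\ge\tfrac12|X|_n,\qquad |K_i|_{n-1}\ge\frac{|X|_n}{4NR},\quad i=1,\dots,N.$$

**Proof.** For $b\in[0,R]^N$ put $K^b=\{\xi\in X:|s_i^T\xi|\le b_i\text{ for all }i\}$, and let $\lambda=|X|_n/(2NR)$. Choose $b$ maximizing the continuous function $|K^b|_n-\lambda\sum_ib_i$, and set $K=K^b$. Comparison with $(R,\dots,R)$ gives $|K|_n\ge|X|_n/2$. In particular, every $b_i$ is positive.

Let $A(a)=|K\cap\{s_i^T\xi=a\}|_{n-1}$. Lowering $b_i$ by a small $\epsilon$ cannot increase the maximized function, so

$$2\int_{b_i-\epsilon}^{b_i}A(a)\,da\ge\lambda\epsilon.$$

Since $K$ is compact, $A$ is upper semicontinuous, and therefore $A(b_i)\ge\lambda/2$. Thus $h_K(s_i)=b_i$ and $|K_i|_{n-1}\ge\lambda/2$. ∎

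## 4. Lower bounds on the loop dimension

Throughout this section $n=q-p+1$ and $\varrho>0$. The regressors have the form

$$\Phi(t)=\begin{bmatrix}\omega(t)^T&0\\0&I_{p-1}\end{bmatrix}, \tag{10}$$

where $\omega(t)$ runs periodically through vectors $\omega_1,\dots,\omega_n\in R^n$, with equal dwell times.

It suffices to construct blocking vectors for $p=1$ and unit rows. Indeed, write the first $n$ entries of $s_i$ as $\lambda_i\hat s_i$, with $\lambda_i\ge0$ and $|\hat s_i|=1$. Suppose that $\hat\eta$ is blocking within $X\subset R^n$ for the rows $\hat s_i^T$ and the regressor $\omega^T$. Then $\eta_i=\lambda_i\hat\eta_i$ is blocking within $X\times\{0\}$ for $S$ and (10), and

$$\{\hat S\xi\le\hat\eta\}\times\{0\}\subset\{S\xi\le\eta\}.$$

Moreover, (10) inherits the excitation level of $\omega^T$.

*A. The ideal case*

First consider perfectly conditioned excitation.

**Theorem 1.** *Let $n\ge2$, $S\in R^{N\times q}$ and $16n^3N^2<2^n$. There are a regressor (10) and a symmetric convex body $K\subset B^n$ with $|K|_n\ge\kappa_n/2$ such that:*

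(i) *the mean of $\Phi^T\Phi$ over a period is $I$, and $\Phi$ has rank $p$ and level $n^{-1/2}$;*

(ii) *if $\theta+\varrho B^q\subset\Theta$ and $d\equiv0$, then every loop satisfying Assumptions 1, 2 has*

$$\hat\Theta(t)\supset\theta+\varrho\,(K\times\{0\})\qquad\text{for all }t\ge0.$$

**Proof.** Take $p=1$ and unit rows, and apply Lemma 2 to $X=B^n$. From

$$\kappa_n/2\le|K|_n\le2h_K(s_i)\kappa_{n-1},\qquad \kappa_n\ge2\kappa_{n-1}/n,$$

we get $h_K(s_i)\ge1/(2n)$. The pyramid with apex $0$ and base $K_i$ lies in $B^n$ and has volume $h_K(s_i)|K_i|_{n-1}/n$. Hence the cone $\mathcal C_i$ generated by $K_i$ satisfies $\sigma(\mathcal C_i)\ge1/(8n^2N)$. By (9),

$$\sigma(\mathcal C_i^\circ)\le8n^2N2^{-n}.$$

If a hyperplane $\omega^\perp$ misses the convex set $K_i$, then $\omega$ or $-\omega$ belongs to $\mathcal C_i^\circ$. Let $\omega_1,\dots,\omega_n$ be a uniformly random orthonormal basis multiplied by $\sqrt n$. The probability that some $\omega_j^\perp$ misses some $K_i$ is at most

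$$nN\cdot2\cdot8n^2N2^{-n}<1.$$

Fix a basis for which this does not happen. Then $\eta_i=h_K(s_i)$ is blocking within $B^n$, and $K\subset\{S\xi\le\eta\}$. Lemma 1, applied to $\varrho\eta$, gives (ii). Part (i) follows from $n^{-1}\sum_j\omega_j\omega_j^T=I$. ∎

**Remark 2.** For $p=1$, half of the ball around the true parameter is never excluded. With $q=100$ this applies to every $S$ with at most $2\cdot10^{11}$ rows. □

*B. The competitive case*

For $\mathbf C\ge0$, $\mathbf G\ge0$ and a cooperative filter with $\Omega(0)=0$, the regressor is nonnegative. The next bound uses such regressors and grows as the excitation weakens.

**Theorem 2.** *Let $n\ge3$, $0<\alpha\le1/(9\sqrt n)$, $S\in R^{N\times q}$ and*

$$4nN\le(c_0/\alpha)^{(n-2)/5},\qquad c_0=4\cdot10^{-5}. \tag{11}$$

*There is a regressor (10) such that:*

(i) *$\Phi$ has nonnegative entries, rank $p$ and level $\alpha$;*

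(ii) *if $\theta+[-\varrho,\varrho]^q\subset\Theta$ and $d\equiv0$, then for every loop satisfying Assumptions 1, 2, every $t\ge0$ and every $j\le n$, the projection of $\hat\Theta(t)$ onto the $j$-th axis contains $[\theta_j-\varrho/24,\ \theta_j+\varrho/24]$.*

**Proof.** Take $p=1$ and unit rows. Put $Q=[-1,1]^n$ and $\tau=(4nN)^{-1/(n-2)}$, so that (11) reads $\alpha\le c_0\tau^5$.

The faces given by Lemma 2 may now be too small for one hyperplane to meet them all. We therefore average the parallel sections of $K$, as in the fiber polytope construction of Billera and Sturmfels [14]. This brings all faces into one hyperplane $w^\perp$. We then show that the faces of the corresponding polyhedron extend to both sides of $w^\perp$, so that the hyperplane can be tilted.

*Step 1: symmetric parts of the faces.* Apply Lemma 2 to $X=Q$, $R=\sqrt n$. By (F3), each $K_i$ contains a set $c_i+D_i$, where $D_i\subset s_i^\perp$ is symmetric, compact and convex, and

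$$|D_i|_{n-1}\ge\frac1{2N\sqrt n}.$$

Also $D_i\subset(K_i-K_i)/2\subset Q$, so the width of $D_i$ in any direction is at most $2\sqrt n$. For $s_j\ne\pm s_i$, (F1) shows that $D_{ij}=D_i\cap s_j^\perp$ satisfies

$$|D_{ij}|_{n-2}\ge\frac1{4Nn}.$$

*Step 2: choice of $w$.* Let $w$ be uniform in $[1,2]^n$, and let $D$ be a symmetric convex body in an $l$-dimensional subspace. The projection of $w$ onto that subspace has density at most $n^{(n-l)/2}$, because every section of $[1,2]^n$ has diameter at most $\sqrt n$. The event $h_D(w)\le a$ means that this projection lies in $aD^\circ$, the polar being taken in the subspace. By (F2) and $(n/l)^l\le3^{n-l}$,

$$\Pr\{h_D(w)\le\lambda n/18\}\le\lambda^l(3\sqrt n)^{n-l}/|D|_l.$$

Apply this to each $D_i$ with $\lambda=\tau^2$, and to each $D_{ij}$ with $\lambda=\tau^3$. The probabilities sum to at most

$$N\,\frac{3\sqrt n\cdot2N\sqrt n}{(4nN)^2}+N^2\,\frac{9n\cdot4Nn}{(4nN)^3}=\frac{15}{16n}<1.$$

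Hence we can fix $w\in[1,2]^n$ such that

$$H_i:=h_{D_i}(w)\ge\frac{n\tau^2}{18},\qquad h_{D_{ij}}(w)\ge\frac{n\tau^3}{18}\quad(s_j\ne\pm s_i). \tag{12}$$

*Step 3: averaging the sections.* For a symmetric compact convex set $D$, put

$$D(a)=\{\xi\in D:w^T\xi=a\},\qquad I_D(s)=\int_{-h_D(w)}^{h_D(w)}h_{D(a)}(s)\,da.$$

By symmetry, $I_D(s)$ is half the area of the image of $D$ under $\xi\mapsto(w^T\xi,s^T\xi)$. This image contains the points $\pm(h_{D\cap s^\perp}(w),0)$ and a pair of opposite points with second coordinates $\pm h_D(s)$. The area of their convex hull gives the first inequality below. Exchanging the coordinates gives the second:

$$I_D(s)\ge h_{D\cap s^\perp}(w)\,h_D(s),\qquad I_D(s)\ge h_D(w)\,h_{D(0)}(s). \tag{13}$$

Let $W=h_K(w)\le2n$ and define

$$\eta_j=\frac{I_K(s_j)}{2W},\qquad j=1,\dots,N.$$

Fix $i$, and choose $g_i\in D_i$ with $w^Tg_i=H_i$. For $|a|\le W$, choose measurably a point $\xi_i(a)$ maximizing $s_i^T\xi$ on $K(a)$. For $a=w^Tc_i+b$ with $|b|\le H_i$, take specifically

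$$\xi_i(a)=c_i+(b/H_i)\,g_i.$$

This point is a maximizer because it lies in the face $K_i$. The mean $\bar\xi_i=(2W)^{-1}\int_{-W}^W\xi_i(a)\,da$ satisfies

$$\bar\xi_i\in Q,\qquad w^T\bar\xi_i=0,\qquad s_i^T\bar\xi_i=\eta_i.$$

For every $j$,

$$2W(\eta_j-s_j^T\bar\xi_i)=\int_{-W}^W\big[h_{K(a)}(s_j)-s_j^T\xi_i(a)\big]\,da.$$

The integrand is nonnegative. At $a=w^Tc_i+b$ with $|b|\le H_i$, it is at least $h_{D_i(b)}(s_j)-(b/H_i)s_j^Tg_i$. The last term integrates to zero, so the whole integral is at least $I_{D_i}(s_j)$. Using (12), (13) and $h_{D_i}(s_j)\ge|s_j^Tg_i|$, we obtain

$$\eta_j-s_j^T\bar\xi_i\ge\frac{\tau^3}{72}\,|s_j^Tg_i|. \tag{14}$$

This also holds for $s_j=\pm s_i$, since the right side then vanishes.

*Step 4: tilting the hyperplane.* Put $\xi_i^\pm=\bar\xi_i\pm(\tau^3/72)g_i$ and $\beta=n\tau^5/2592$. By (12) and (14),

$$\xi_i^\pm\in2Q,\qquad S\xi_i^\pm\le\eta,\qquad s_i^T\xi_i^\pm=\eta_i,\qquad \pm w^T\xi_i^\pm\ge2\beta.$$

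If $\|\Delta\|_1\le\beta$, then $(w+\Delta)^T\xi_i^+\ge0\ge(w+\Delta)^T\xi_i^-$. Some point of the segment $[\xi_i^-,\xi_i^+]$ therefore satisfies (8) for the regressor $(w+\Delta)^T$. Thus $\eta/2$ is blocking within $Q$ whenever $\omega(t)$ stays in the cone

$$\{\lambda(w+\Delta):\ \lambda\ge0,\ \|\Delta\|_1\le\beta\}. \tag{15}$$

*Step 5: the excitation level.* Let $\epsilon=9n\alpha$ and $\omega_j=w+\epsilon e_j$. The hypotheses give $\epsilon\le9nc_0\tau^5\le\beta$ and $\epsilon\le\sqrt n$. So the vectors $\omega_j$ are positive, lie in (15), and have norm at most $3\sqrt n$.

The matrix with rows $\omega_j^T$ is $\Psi=\epsilon I+\mathbf 1w^T$, where $\mathbf 1$ is the vector of ones. Its inverse is

$$\Psi^{-1}=\frac1\epsilon\Big(I-\frac{\mathbf 1w^T}{\epsilon+w^T\mathbf 1}\Big).$$

Since $|\mathbf 1||w|\le2n$ and $w^T\mathbf 1\ge n$, the spectral norm of $\Psi^{-1}$ is at most $3/\epsilon$. Hence

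$$\frac1n\sum_j\frac{\omega_j\omega_j^T}{|\omega_j|^2}\succeq\frac{\Psi^T\Psi}{9n^2}\succeq\frac{\epsilon^2}{81n^2}I=\alpha^2I,$$

which proves (i).

*Step 6: the remaining uncertainty.* The second inequality in (13) gives $K(0)/2\subset\{S\xi\le\eta\}$. Lemma 1, applied to $\varrho\eta/2$, yields

$$\hat\Theta(t)\supset\theta+\tfrac\varrho4K(0).$$

We have $|K|_n\ge2^{n-1}$, and the projection of $K$ along $e_j$ has volume at most $2^{n-1}$. Some chord of $K$ parallel to $e_j$ therefore has length at least one. By symmetry and convexity, $\pm e_j/2\in K$. For any $l\ne j$ it follows that

$$\pm\frac{w_le_j-w_je_l}{2(w_j+w_l)}\in K(0).$$

The $j$-th entry of this vector has modulus at least $1/6$, which proves (ii). ∎

**Example 1.** The obstruction occurs in an exactly known first-order plant that satisfies Assumption 2 of [1]. Let $q\ge3$ and $p=1$. Given any $S$, choose $\alpha$ small enough for Theorem 2, and consider

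$$\dot x=-x+\omega(t)^T\theta,\qquad y=x,\qquad x(0)=0,$$

without noise. Take (3) with $\mathbf A_o=-1$, any gain $L>-1$ and zero initial conditions. Then $d\equiv0$ and $\dot\Phi=-(1+L)\Phi+\omega^T$. The cone (15) is convex, so it contains $\Phi(t)^T$ for all $t$. Hence the conclusion of Theorem 2(ii) holds for this filtered regressor.

This regressor is PE. If $\Phi\xi$ vanishes over a period, then so does $\omega^T\xi$, and $\xi=0$. The Gram matrix over $[t,t+\ell]$, with $\ell$ the period, is thus positive definite. It is continuous in $t$ and approaches the Gram matrix of the periodic solution, to which the same argument applies. □

**Remark 3.** Both theorems also apply to the discrete update that takes $z(k+1)$ to be the least upper bound of $S\vartheta$ on $\hat\Theta(k)\cap\mathcal M(k)$. This is the update of [10] with a window of one sample. If $z(k)\ge S\theta+\eta$, then the points $\theta+\xi$ from (8) belong to the intersection, so $z(k+1)\ge S\theta+\eta$. □

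## 5. A convergent cooperative observer

The following lemma supplies the directions.

**Lemma 3.** *Let $1\le p\le q-1$ and $0<a\le1$. There are $s_1,\dots,s_N\in B^q$, with*

$$N\le1+2\cdot8^q(q+q^2)\,a^{-(q-p-1)/2}\ln(1+32/a),$$

*that have the following property. For each unit vector $\xi$ and each orthogonal projector $\Pi$ of rank $q-p$ with $|\xi-\Pi\xi|\ge a$, some $i$ satisfies*

$$s_i^T\xi\ge|\Pi s_i|+a/16. \tag{16}$$

**Proof.** Fix such a pair $(\xi,\Pi)$. Write $\xi=u\cos\psi+u'\sin\psi$, with unit vectors $u\in\operatorname{im}\Pi$, $u'\in\ker\Pi$, and with $0<\psi\le\pi/2$, $\sin\psi\ge a$. Consider the vectors $s=\lambda u+s'+s''$ with

$$\tfrac18\le\lambda\le\tfrac14;\qquad s'\in\operatorname{im}\Pi\cap u^\perp,\ \ |s'|\le\tfrac{\sqrt a}8;\qquad s''\in\ker\Pi,\ \ |s''-\tfrac58u'|\le\tfrac18.$$

They lie in $B^q$ and satisfy

$$|\Pi s|\le\lambda+\frac{|s'|^2}{2\lambda}\le\lambda+\frac a{16},\qquad s^T\xi\ge\lambda(1-\sin\psi)+\frac{\sin\psi}2\ge\lambda+\frac a4.$$

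Thus $s^T\xi-|\Pi s|\ge3a/16$. Since $\kappa_q\le2\kappa_{q-p-1}\kappa_p$, these vectors fill a fraction at least $\pi_0=\frac128^{-q}a^{(q-p-1)/2}$ of $B^q$.

Give the pairs the norm $\max\{|\xi|,\|\Pi\|_2\}$. By the usual volume bound, the admissible pairs contain an $a/16$-net with at most $(1+32/a)^{q+q^2}$ elements. Draw $N$ independent uniform points of $B^q$, where $N$ is the least integer such that

$$(1+32/a)^{q+q^2}\exp(-\pi_0N)<1.$$

With positive probability, each pair of the net has some $i$ with $s_i^T\xi-|\Pi s_i|\ge3a/16$. Passing from the net to an arbitrary admissible pair loses at most $2a/16$. ∎

Take these rows for $a=\alpha/\sqrt2$. By Hoffman's bound [15], there is $\Lambda\ge1$, depending only on $S$, such that

$$\operatorname{dist}(\xi,\{\xi':S\xi'\le b\})\le\Lambda\max_j(s_j^T\xi-b_j)_+ \tag{17}$$

for all $\xi$ and all $b$ for which this polyhedron is nonempty. For any $\gamma>0$, consider the causal loop

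$$\dot z_i=\gamma\Big(\max_{\vartheta\in\mathcal M(t)}\big[s_i^T\vartheta-\Lambda\max_j(s_j^T\vartheta-z_j)_+\big]-z_i\Big),\qquad i=1,\dots,N. \tag{18}$$

**Theorem 3.** *Let $1\le p\le q-1$ and $0<\alpha\le1$. The loop (18) satisfies Assumptions 1, 2 and has dimension*

$$N\le C^q\alpha^{-(q-p-1)/2}\ln(2/\alpha),$$

*where $C$ is an absolute constant. Let $R(t)=\max\{|\vartheta-\theta|:S\vartheta\le z(t)\}$. Then:*

(i) *for every regressor, $\theta\in\hat\Theta(t)$, and $R(t)$ is finite and nonincreasing;*

(ii) *if $\Phi$ has rank $p$ and level $\alpha$, and its $p$ singular values are at least $\sigma_0>0$ for all $t$, then $\lim_{t\to\infty}R(t)\le46\nu/(\sigma_0\alpha)$;*

(iii) *if $\Phi$ has rank $p$ and level $\alpha$, and $\nu=0$, then $R(t)\to0$ exponentially.*

**Proof.** The dimension bound follows from Lemma 3. The outer maximum in (18) is measurable in $t$, globally Lipschitz in $z$, and nondecreasing in every $z_j$. It is at most $z_i$ because $\Lambda\ge1$, and it is at least the value of the bracket at $\vartheta=\theta$. At $z=S\vartheta$ with $\vartheta\in\mathcal M(t)$ it is at least $s_i^T\vartheta$. So both assumptions hold.

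The error $\varepsilon=z-S\theta$ is therefore nonnegative and nonincreasing. By (16), every unit vector has a positive product with some $s_i$, so $\{S\xi\le\varepsilon\}$ is bounded. This proves (i).

Let $\delta=2\nu/\sigma_0$ in case (ii) and $\delta=0$ in case (iii). For $\vartheta\in\mathcal M(t)$, put $\xi=\vartheta-\theta$ and $\chi=\max_j(s_j^T\xi-\varepsilon_j)_+$. Then $|\xi-\Pi\xi|\le\delta$, and (17) gives $|\xi|\le R+\Lambda\chi$. Hence $s_i^T\xi\le R|\Pi s_i|+\Lambda\chi+\delta$, and

$$\dot\varepsilon_i\le\gamma\big(R\,|\Pi s_i|+\delta-\varepsilon_i\big). \tag{19}$$

Fix a window $[t,t+\ell]$, and mark values at its ends by the subscripts $0$ and $1$. Let $\Sigma=\sum_i\varepsilon_i$ and $\mu=\alpha/(16\sqrt2)$. Choose a unit vector $\xi$ with $R_1S\xi\le\varepsilon(t+\ell)$.

By (6), $|\xi-\Pi\xi|^2\ge\alpha^2/2$ on a subset of the window of measure at least $\alpha^2\ell/2$. By Lemma 3, a single index $i$ then satisfies $s_i^T\xi\ge|\Pi s_i|+\mu$ on a set of measure $\alpha^2\ell/(2N)$. On this set $R\le R_0$ and $\varepsilon_i\ge R_1s_i^T\xi$, so (19) gives

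$$\dot\varepsilon_i\le\gamma(R_0-R_1+\delta-\mu R_1).$$

Put $c=\gamma\alpha^2\ell/(2N)$ and $V=\Sigma+cR$. Since no entry of $\varepsilon$ increases, integration yields

$$V_0-V_1\ge c\,(\mu R_1-\delta). \tag{20}$$

Sum (20) over consecutive windows. As $V\ge0$ and $R$ is nonincreasing, $\lim R\le\delta/\mu$. This proves (ii).

For (iii), summing (19) over $i$ gives $\dot\Sigma\le\gamma(NR-\Sigma)$, whence

$$\Sigma_1\le NR_0+\frac{\Sigma_0-\Sigma_1}{\gamma\ell}.$$

By (20) and monotonicity, each of $R_1$, $R_0-R_1$ and $\Sigma_0-\Sigma_1$ is at most a constant times $V_0-V_1$. So $V_1\le C'(V_0-V_1)$, with $C'$ independent of the window. Thus $V$ contracts by the factor $C'/(1+C')$ in each window. ∎

Theorems 2 and 3 give (2). They determine $\ln N^*$ up to an absolute factor in the following range.

**Corollary 1.** *There are absolute constants $c_1,c_2>0$ such that, for $q\ge3$, $1\le p\le q/2$ and $0<\alpha\le1/(9\sqrt q)$,*

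$$(1/\alpha)^{c_1q}\le N^*(q,p,\alpha)\le(1/\alpha)^{c_2q}.$$

**Proof.** The upper bound follows from Theorem 3, since $\alpha<1/15$. For the lower bound, $n=q-p+1$ satisfies $n\ge3$, $n-2\ge q/4$ and $\ln(4n)\le2.5(n-2)$. Theorem 2 with $\theta=0$, $\varrho=1$ gives

$$\ln N^*>\frac{n-2}5\Big(\ln\frac{c_0}\alpha-12.5\Big)\ge\frac q{40}\ln\frac1\alpha$$

whenever $\alpha$ is below an absolute constant $\alpha_0$. For $\alpha\ge\alpha_0$ we have $q\le(9\alpha_0)^{-2}$, so $q\ln(1/\alpha)$ is bounded and the trivial estimate $N^*\ge2$ suffices. ∎

**Remark 4.** The bounds measure the cost of cooperativity in fixed coordinates. The parameter itself is easy to estimate: under (6) and without noise, the normalized gradient law converges exponentially with $q$ states [16].

Two known constructions escape the lower bounds. Dynamic regressor extension and mixing [17] first builds a square regressor, which corresponds to $p=q$. When that regressor is invertible and $\nu=0$, the loop $\dot z=\gamma(S\Phi^{-1}r-z)$ with $S=[I\ \ {-I}]^T$ has only $2q$ states. Parallelotopic estimators [18] adapt their directions to the data, so they have no fixed $S$. Time-varying coordinates such as those of [6] are also outside the class (5). □

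## 6. Fault detection

In [1, Section 6] faults are modeled by $\theta\ne0$, and the parametric indicator signals a fault when some parameter interval excludes zero. An indicator at least as sensitive is

$$D(t)=\begin{cases}0&\text{if }0\in\hat\Theta(t),\\1&\text{otherwise.}\end{cases}$$

**Corollary 2.** *Let $p=1$, $q\ge2$, $\nu=0$ and $2\varrho B^q\subset\Theta$.*

(i) *For every $S$ with $N<2^{q/2}/(4q^{3/2})$ rows, there are a periodic regressor with mean Gram matrix $I$ and a set of faults filling at least half of $\varrho B^q$ for which every loop satisfying Assumptions 1, 2 has $D\equiv0$.*

(ii) *For the loop (18) and any regressor of rank one and level $\alpha$, there are no false alarms, and every fault $\theta\ne0$ is signaled in finite time.*

**Proof.** The regressor and the body $K$ in Theorem 1 depend only on $S$. If $\theta\in\varrho K$, then $\theta+\varrho B^q\subset\Theta$, and by symmetry $0\in\theta+\varrho K\subset\hat\Theta(t)$. This proves (i). Part (ii) follows from Theorem 3(i) and (iii), since $D(t)=1$ once $R(t)<|\theta|$. ∎

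Part (i) concerns only the parametric indicator. An output residual may still reveal that some fault is present.

## 7. Conclusion

The loss of cooperativity in the adaptation loop, observed in [1], has no low-dimensional remedy within the class (5) under Assumptions 1, 2. For $q\ge3$, $p\le q/2$ and $\alpha\le1/(9\sqrt q)$, convergent bounds require dimension $(1/\alpha)^{\Theta(q)}$, and a dimension of this form suffices. With a scalar output, the requirement remains exponential under perfectly conditioned excitation. A design of polynomial dimension must restrict the regressors, as [1] does, raise their rank, or leave this class of loops.

The constants in the exponents of (2), namely $1/5$ and $1/2$, do not match, and the exact value remains open. The constant $c_0$ has not been optimized, so at moderate $q$ and strong excitation Theorem 1 gives the better numerical bound.
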